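\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\mf}{m^{(1)}}
\newcommand{\ms}{m^{(2)}}
\newcommand{\mfe}{\hat m^{(1)}}
\newcommand{\mse}{\hat m^{(2)}}
\newcommand{\one}{\bm{1}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dmin}{\delta_{\min}}

\title{Limits of moving region criteria for the resemblance of two distributions: a larger model sample can be worse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena's criterion declares a model distribution close to the mother distribution by comparing two histograms. Their $K=q^l$ bins are cut at quantiles of the model sample, with $q$ pieces along each of $l$ coordinates. We ask for the smallest Hellinger threshold that any rule based on these histograms can certify on these bins, with fixed error probabilities and without smoothness assumptions. The bins are constructed as in Tukey's statistically equivalent blocks.

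Let the mother and the model samples have sizes $n_1$ and $n_2=rK-1$. If $r\ge Cq\log K$ and $n_1\ge\sqrt K$, the smallest threshold has order $\sqrt K/n_1+K/n_2$. If instead $C\log^2K\le r\le q/(C\log q)$, $l\ge4$ and $n_1\ge n_2$, it has order $K/(qn_2)$. The second order is attained by adding squared linear contrasts and a linear term to Pearson's statistic.

Hence the smallest threshold is not monotone in $n_2$. For every fixed $l\ge2$, and for large $q$ and $n_1$, there is a value of $n_2$ at which enlarging the model sample by a factor $O(\log^2q)$ makes the best criterion worse by a power of $q$.
\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62G10, Secondary 62C20, 62G30

\section{Introduction}
Suppose that we have $n_1$ real observations from an unknown ``mother distribution'' $P$ and $n_2$ simulated observations from a ``model distribution'' $Q$. We would like to reach the positive conclusion that $P$ and $Q$ are close. Sheena \cite{Sheena} proposed to cut the sample space into $K$ bins at quantiles of the model sample (the ``moving region method''), and to draw this conclusion if
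\begin{equation}\label{sheena}
D[\mfe:\mse]+\frac{K-1}{2n_1}+\sqrt{\frac{8(K-1)}{n_2}}<8\epsilon^2 .
\end{equation}
Here $\mfe$ and $\mse$ are the relative frequencies of the two samples, $D$ is the Hellinger distance \eqref{hell}, and $1/2-\epsilon$ is the required Bayes error rate.

Inequality \eqref{sheena} can hold only if $n_1>(K-1)/(16\epsilon^2)$ and $n_2>(K-1)/(8\epsilon^4)$. Accordingly, \cite{Sheena} recommends a very large model sample. Two questions follow.
\begin{enumerate}
\item How far can these sample sizes be reduced, if \eqref{sheena} is replaced by an arbitrary rule based on the same two histograms?
\item Does the best such rule always benefit from a larger model sample?
\end{enumerate}

We study them through $\dmin$, the smallest threshold for the Hellinger distance on the bins that some rule can certify while still accepting a perfect model. Let each of $l$ coordinates be cut into $q$ pieces, so that $K=q^l$. Write $n_2=rK-1$, so that there are about $r$ model observations per bin. Our main result is that, up to constant factors,
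\begin{equation}\label{summary}
\dmin\asymp
\begin{cases}
\dfrac{K}{qn_2}&\text{if } C_0\log^2K\le r\le\dfrac{q}{C_0\log q},\quad l\ge4,\quad n_1\ge n_2,\\[3mm]
\dfrac{\sqrt K}{n_1}+\dfrac{K}{n_2}&\text{if } r\ge C_0\,q\log K,\quad n_1\ge\sqrt K,
\end{cases}
\end{equation}
where $C_0$ is a large constant. The second line answers the first question in the range of \cite{Sheena}, where $r$ is large: the necessary and sufficient sizes are of order $\sqrt K/\epsilon^2$ for $n_1$ and $K/\epsilon^2$ for $n_2$. The two lines together answer the second question in the negative. When $r$ passes $q$, the value of $\dmin$ \emph{rises} by a factor $q$, up to logarithms. We prove a rise by a power of $q$ also for $l=2$ and $l=3$.

The reason is the following. When $r$ is much larger than $q$, every cut point is predictable. A mother distribution that has no mass near the cut points can then imitate the sampling noise of the bins, and no rule can see the difference. When $r$ is much smaller than $q$, most cut points of the last step fluctuate by more than one bin width. Those near the two ends of each row of bins are still predictable, and they are the main difficulty. We construct a quadratic statistic in which their contribution to the bias cancels exactly.

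Let us review the related work. Bins cut at order statistics go back to Tukey \cite{Tukey}, and the coordinate-wise recursion to Gessaman \cite{Gessaman}. Two-sample tests based on the frequencies in such bins were studied by Dixon \cite{Dixon}, Anderson \cite{Anderson}, Holst and Rao \cite{HolstRao}, and Boracchi et al.\ \cite{Boracchi}; Holcombe \cite{Holcombe} gives a survey. These works treat null distributions, consistency, and power against particular alternatives. Wang et al.\ \cite{Wang} proved the consistency of divergence estimation on such bins, and Luo and Mehrotra \cite{Luo} gave rates for regular densities. We know of no earlier lower bound for all criteria on moving regions.

For \emph{fixed} bins with nearly equal model probabilities, the answer is known. It has order $\sqrt K/\min(n_1,n_2)$, by Paninski \cite{Paninski}, Chan et al.\ \cite{Chan}, and Diakonikolas and Kane \cite{DK}. From this literature we borrow the use of a random alternative, and the $\ell_4$ bound for the variance of a quadratic statistic. Theorem \ref{identity} below is a beta analogue of Stein's integration by parts \cite{Stein}.

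Section \ref{setting} defines the bins and $\dmin$. Section \ref{one} treats the model sample alone and constructs the scores that give the cancellation. Section \ref{two} contains the lower and upper bounds. Section \ref{main} combines them and lists the ranges that remain open. The longer proofs are collected in the Appendix.

\section{Discretization and Criteria}\label{setting}
\subsection{Moving Regions}
Let $P$ and $Q$ be distributions on $\mathbb R^k$. We assume only that the one-dimensional marginals of $Q$ have no atoms. The two samples are i.i.d.\ and independent of each other. Fix integers $q\ge2$, $1\le l\le k$ and $r\ge1$, and put
\[
K\triangleq q^l,\qquad n_2\triangleq rK-1,\qquad r_i\triangleq rq^{l-i},\qquad [q]\triangleq\{1,\ldots,q\}.
\]
We start from the single region $\mathbb R^k$ and perform the following step for $i=1,\ldots,l$.

\medskip\noindent
-- $i$th Step --\\
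Each region $A_v$, $v\in[q]^{i-1}$, contains $qr_i-1$ model observations. Order them by their $i$th coordinate, and cut $A_v$ along this coordinate at the ranks $r_i,2r_i,\ldots,(q-1)r_i$. This gives the regions $A_{v1},\ldots,A_{vq}$, closed on the right. The observations used as cut points are not used again.

\medskip
This is the partition of \cite[Section 3.2]{Sheena} with equal numbers of pieces, except that \cite{Sheena} keeps the cutting observations. We discard them, following Tukey, because the observations left in each region are then exactly i.i.d.\ given the cut points. All our results refer to this convention.

Write $\Dir_N(s)$ for the Dirichlet distribution with $N$ parameters equal to $s$. Let $\mathcal F_i$ be the $\sigma$-field generated by the cut points of the first $i$ steps. The probability integral transformation gives the classical property \cite{Tukey}:
\begin{equation}\label{tukey}
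\text{given $\mathcal F_{i-1}$, the vectors }\bigl(Q(A_{vj})/Q(A_v)\bigr)_{j\in[q]},\ v\in[q]^{i-1},\text{ are i.i.d.\ }\Dir_q(r_i).
\end{equation}
Since $r_{i-1}=qr_i$, it follows that $(Q(A_a))_{a\in[q]^i}\sim\Dir_{q^i}(r_i)$.

The bins are the regions $A_a$ with $a\in[q]^l$. Put $\mf_a\triangleq P(A_a)$ and $\ms_a\triangleq Q(A_a)$. In the normalization of \cite{Sheena}, the Hellinger distance is
\begin{equation}\label{hell}
D[\mf:\ms]\triangleq2\sum_a\Bigl(\sqrt{\mf_a}-\sqrt{\ms_a}\Bigr)^2\le4 .
\end{equation}
By the Cauchy-Schwarz inequality, the Bayes error rate on the bins satisfies
\begin{equation}\label{bayes}
Er\triangleq\frac12-\frac14\|\mf-\ms\|_1\ge\frac12-\sqrt{D[\mf:\ms]/8}.
\end{equation}
Thus the threshold $\delta=8\epsilon^2$ corresponds to the error rate $1/2-\epsilon$.

\subsection{Reliable Criteria}
A \emph{criterion} is a Borel function $\phi$, with values in $[0,1]$, of all the cut points and of the mother frequencies $\mfe$. Its value is the probability of the positive conclusion. The model frequencies are constant by construction, so $\phi$ sees both histograms completely, including the edges of the bins.

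Fix $0<\eta\le1/4$. A criterion is \emph{reliable at $\delta$} if it satisfies two conditions.
\begin{itemize}
\item[(R1)] For all $P$ and $Q$, $\Pr\bigl(\text{positive conclusion and }D[\mf:\ms]>\delta\bigr)\le\eta$.
\item[(R2)] Whenever $P=Q$, $\Pr(\text{positive conclusion})\ge1-\eta$.
\end{itemize}
Let $\dmin$ be the infimum of those $\delta$ at which a reliable criterion exists. Clearly $\dmin\le4$.

The constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\eta$. The constant $C_0$ is sufficiently large and also depends only on $\eta$. The Euclidean norm is written $|\cdot|$, and $\one$ is a vector of ones.

\section{One Sample Problem}\label{one}
This section concerns the model probabilities of the bins. We first collect some elementary properties of their distribution.

\begin{lem}\label{dir}
Let $W\sim\Dir_N(s)$ with $N\ge2$ and $s\ge1$, and put $\xi=NW-\one$.
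\begin{itemize}
\item[(a)] $E[\xi\xi^T]=(NI-\one\one^T)/(Ns+1)$, and $E(\lambda^T\xi)^4\le9|\lambda|^4/s^2$ for every $\lambda\in\mathbb R^N$.
\item[(b)] $\Pr(|\xi_j|>x)\le4e^{-csx^2}$ for $0<x\le1$, and $\Pr(|\xi_1+\cdots+\xi_j|\ge x)\le2e^{-2sx^2/N}$ for $x>0$.
\item[(c)] $\Pr(\|W-m\|_1\le x)\le(3x\sqrt s)^{N-1}$ for every fixed vector $m$.
\item[(d)] The law of $n$ draws from the random vector $W$ is within total variation distance $n/(2s\sqrt N)$ of the law of $n$ independent uniform draws.
\end{itemize}
\end{lem}
\begin{proof}
See Section \ref{pf_dir}.
\end{proof}

Now consider one row of $q$ bins made in the last step. Let $W\sim\Dir_q(r)$ and $\xi=qW-\one$. On the probability scale $[0,q]$, the cut points are
\[
S_i\triangleq i+\xi_1+\cdots+\xi_i,\qquad 0\le i\le q.
\]
For $u\in(0,q]$, let $J(u)$ be the index $j$ with $S_{j-1}<u\le S_j$, and put $J(0)=1$.

Suppose that a small mass is added at the point $u$. To the first order, a quadratic function $\xi^TH\xi-2b^T\xi$ of the bin probabilities then changes in proportion to $(H\xi-b)_{J(u)}$. If the mean of this quantity varies with $u$, a mother distribution can exploit the variation to hide a discrepancy. We therefore look for a matrix $H\succeq I$ and a vector $b$ for which the mean is almost zero at every $u$. The following identity is the tool. We write $f''_i\triangleq f_{i+1}-2f_i+f_{i-1}$.

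\begin{theo}\label{identity}
Let $f_0,\ldots,f_q$ be real numbers with $f_0=f_q=0$. Put $d_j=f_j-f_{j-1}$ and $H=I+dd^T$. For $0\le u\le q$ and $R\sim\Bin(qr,u/q)$,
\begin{equation}\label{id}
E\bigl[(H\xi)_{J(u)}\bigr]=\sum_{i=1}^{q-1}(1-f_if''_i)\Pr(R=ir).
\end{equation}
\end{theo}
\begin{proof}
Put $\psi=H\xi$. Then $E\psi_q=0$, and
\[
\psi_{J(u)}=\psi_q+\sum_{i=1}^{q-1}(\psi_i-\psi_{i+1})\,1\{S_i\ge u\}.
\]
By exchangeability, $E[\xi_j\,|\,S_i]$ equals $(S_i-i)/i$ for $j\le i$, and $-(S_i-i)/(q-i)$ for $j>i$. We also have $\psi_i-\psi_{i+1}=\xi_i-\xi_{i+1}-f''_i\,d^T\xi$ and $\sum_{j\le i}d_j=f_i=-\sum_{j>i}d_j$. Hence
\[
E[\psi_i-\psi_{i+1}\,|\,S_i]=(1-f_if_i'')\,\frac{q(S_i-i)}{i(q-i)}.
\]
The variable $S_i/q$ has the beta distribution with parameters $a=ir$ and $n-a$, where $n=qr$. The derivative of $x^a(1-x)^{n-a}$ is $(a-nx)x^{a-1}(1-x)^{n-a-1}$. Integrating it over $[u/q,1]$, we obtain
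\[
E\bigl[(S_i-i)1\{S_i\ge u\}\bigr]=\frac{i(q-i)}{q}\Pr(R=ir).
\]
The three displays give \eqref{id}.
\end{proof}

Pearson's statistic corresponds to $f=0$. In that case the right-hand side of \eqref{id} oscillates strongly when $u$ is within a distance of order $r$ from $0$ or $q$, because $R$ is not yet spread over the residues modulo $r$. We remove these terms by solving the equation $f_if_i''=1$ near both ends.

Put $\Lambda\triangleq\sqrt{1+\log q}$, and define
\[
g_0=0,\qquad g_1=\Lambda,\qquad g_{i+1}=2g_i-g_{i-1}+1/g_i .
\]
Fix once and for all a smooth function $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Our scores are
\begin{equation}\label{scores}
\begin{aligned}
f_i&\triangleq\chi(i/q)\,g_i+\chi(1-i/q)\,g_{q-i},&\qquad d_j&\triangleq f_j-f_{j-1},\\
w_i&\triangleq1-f_if_i''\quad(w_0=w_q\triangleq0),&\qquad b_j&\triangleq(w_{j-1}+w_j)/(2r).
\end{aligned}
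\end{equation}
They will be used in the range
\begin{equation}\label{small}
l\ge2,\qquad C_0\log^2K\le r\le\frac{q}{C_0\log q}.
\end{equation}
In this range $q$ is large, $\Lambda^2\le\log K$, and $\Lambda^4\le r\le q$.

\begin{theo}\label{flat}
Assume \eqref{small}, and let $H=I+dd^T$ with the scores \eqref{scores}. Then $d^T\one=0$,
\begin{equation}\label{sizes}
\|d\|_\infty\lesssim\Lambda,\qquad\|f''\|_1\lesssim\Lambda,\qquad|f''|\lesssim\Lambda^{-1},\qquad\|b\|_\infty\lesssim r^{-1/2},
\end{equation}
and
\begin{equation}\label{flat_eq}
\sup_{0\le u\le q}\Bigl|E\bigl[(H\xi-b)_{J(u)}\bigr]\Bigr|\lesssim\frac1{qr}.
\end{equation}
\end{theo}
\begin{proof}
See Section \ref{pf_flat}.
\end{proof}

\section{Two Sample Problem}\label{two}
\subsection{Lower Bound}
The lower bound comes from any step whose cut points are predictable. It holds even if we ask only for a conclusion on the Bayes error rate.

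\begin{theo}\label{lower}
Let $1\le i\le l$ satisfy $r_i\ge C_0\,q\log K$, and put $s=r_i$. If $i=l$ and $n_1\ge\sqrt K$, we may instead put $s=\min(r,8n_1/\sqrt K)$. For every criterion satisfying (R2), there exist $P$ and $Q$, both with densities, such that
\[
\Pr\Bigl(\text{positive conclusion and }Er<\frac12-\frac1{96\sqrt s}\Bigr)>\frac14 .
\]
In particular, $\dmin\ge1/(1152\,s)$.
\end{theo}
\begin{proof}
The mother distribution will avoid the cut points and carry random weights. The model distribution is also random, so that the edges of the bins reveal nothing about their probabilities.

\medskip\noindent
-- Construction --\\
For $t\le i$, put $\omega_t=q^{-(i-t)/2}/64$; then $\sum_t\omega_t<1/16$. Call $(j-\omega_t,j+\omega_t)$, $1\le j<q$, the $j$th window of coordinate $t$. For $t\le i$, $v\in[q]^{t-1}$ and $1\le j<q$, let the variables $T_{v,j}$ be independent and uniform on $(j-\omega_t/2,j+\omega_t/2)$.

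Let $U$ be uniform on $(0,q)^k$, and call $(\lceil U_1\rceil,\ldots,\lceil U_{t-1}\rceil)$ its label at step $t$. For $0<\gamma<1/2$, define the vector $X$ by
\[
X_t=T_{v,j}+\gamma(U_t-j)\quad\text{if $t\le i$, the label at step $t$ is $v$, and $|U_t-j|<\omega_t$}\quad(1\le j<q),
\]
and $X_t=U_t$ otherwise. Each window is mapped into itself. Let $Q_T$ be the law of $X$ given $T$. It has a density, because the map is piecewise affine and nonsingular. We generate the model sample by applying this map to $n_2$ copies of $U$ that are independent of $T$.

Independently, let $W\sim\Dir_{q^i}(s)$. Let $P_W$ spread the mass $W_a$, $a\in[q]^i$, uniformly over the box
\[
C_a=\prod_{t\le i}(a_t-1+\omega_t,\ a_t-\omega_t)\times(0,q)^{k-i}.
\]
We compare the null experiment $(P,Q)=(Q_T,Q_T)$ with the alternative experiment $(P,Q)=(P_W,Q_T)$.

\medskip\noindent
-- Location of the Cut Points --\\
Let $\mathcal E$ be the event that, for all $t\le i$, $v\in[q]^{t-1}$ and $1\le j<q$,
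\[
\bigl|q\,Q(A_{v1}\cup\cdots\cup A_{vj})/Q(A_v)-j\bigr|<\omega_t/2 .
\]
Since $r_t\omega_t^2=r_i/4096$, \eqref{tukey} and Lemma \ref{dir}(b) give
\[
\Pr(\mathcal E^c)\le2K\exp\bigl(-r_i/(8192q)\bigr)\le1/32 .
\]

We claim that, on $\mathcal E$, the $j$th cut point of $A_v$ at step $t\le i$ lies within $\gamma\omega_t$ of $T_{v,j}$. Suppose that this holds for the steps before $t$, so that the earlier cut points lie in their windows. For the given set $A_v$, the event $\{X\in A_v\}$ depends only on $U_1,\ldots,U_{t-1}$. In these coordinates it contains a box with sides $1-2\omega_1,\ldots,1-2\omega_{t-1}$, on which the label is $v$. It is contained in a box with sides $1+2\omega_1,\ldots,1+2\omega_{t-1}$.

Therefore, given $X\in A_v$, the label equals $v$ with probability at least $1-4\sum_{t'}\omega_{t'}\ge3/4$, and $U_t$ is uniform and independent of the label. It follows that
\begin{align*}
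q\,Q(X_t\le T_{v,j}-\gamma\omega_t\,|\,A_v)&\le j-\omega_t+\tfrac14\cdot2\omega_t=j-\omega_t/2,\\
q\,Q(X_t\le T_{v,j}+\gamma\omega_t\,|\,A_v)&\ge j-\omega_t+\tfrac34\cdot2\omega_t=j+\omega_t/2 .
\end{align*}
This proves the claim by induction. In particular, on $\mathcal E$ we have $C_a\subset A_a$ and $P_W(A_a)=W_a$ for every $a\in[q]^i$.

\medskip\noindent
-- Replacement of the Cut Points by $T$ --\\
Let $Y$ be the vector of the cut points made after step $i$. As $\gamma\to0$, with probability $1-o(1)$ the entries of $T$ are more than $\gamma$ apart. If this holds together with $\mathcal E$, an observation that cuts $A_v$ in the first $i$ steps has label $v$. The cut points of these steps then form a vector $T+\gamma\zeta$, where each entry of $\zeta$ is $U_t-j$ for one of the copies of $U$.

Given the copies of $U$, the triple $(\zeta,Y,\mfe)$ ranges over a finite set that depends on neither $T$ nor $\gamma$. For each member of this set, the continuity of translations in $L^1$ gives
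\[
E_T\bigl|\phi(T+\gamma\zeta,Y,\mfe)-\phi(T,Y,\mfe)\bigr|\to0\qquad(\gamma\to0).
\]
We sum over the finite set, truncate the sum at $1$, and apply dominated convergence. In both experiments, replacing the cut points by $(T,Y)$ thus changes $E[\phi\,1_{\mathcal E}]$ by $o(1)$.

\medskip\noindent
-- Comparison of the Two Experiments --\\
Put $M=(Q_T(A_a))_{a\in[q]^i}$. Under both $Q_T$ and $P_W$, the last $k-i$ coordinates are i.i.d.\ uniform and independent of the first $i$. So $Y$ determines the conditional probabilities of the later steps, and is determined by them. By \eqref{tukey}, the variables $T$, $M$ and $Y$ are independent, and $M\sim\Dir_{q^i}(r_i)$.

In the null experiment, $\mf$ is a fixed function of $(M,Y)$. In the alternative experiment, on $\mathcal E$, it is the same function of $(W,Y)$. Let $\tilde m$ be the frequencies of $n_1$ draws from the latter vector, coupled so that $\tilde m=\mfe$ on $\mathcal E$.

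If $s=r_i$, then $(T,Y,\tilde m)$ has exactly the null law of $(T,Y,\mfe)$. If $s=8n_1/\sqrt K<r$, then $Y$ is empty, and Lemma \ref{dir}(d) shows that the two laws are within $1/16+1/16$ in total variation. By (R2), the alternative experiment gives the positive conclusion with probability at least
\[
\tfrac34-\tfrac18-2\Pr(\mathcal E^c)-o(1)\ge\tfrac9{16}-o(1).
\]

On $\mathcal E$ we also have $\|\mf-\ms\|_1=\|W-M\|_1$. By Lemma \ref{dir}(c), $\|W-M\|_1>1/(24\sqrt s)$ with probability at least $7/8$. The event in the theorem therefore has probability at least $\frac9{16}-\frac18-\frac1{32}-o(1)$. This exceeds $1/4$ for small $\gamma$, so some value of $(T,W)$ has the required property. The last assertion follows from \eqref{bayes}.
\end{proof}

\subsection{Upper Bound}
Write a vector $x\in\mathbb R^K$ as a collection of rows $x_v\in\mathbb R^q$, $v\in[q]^{l-1}$. For $d,b\in\mathbb R^q$, define
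\[
F(x)\triangleq\sum_v\bigl\{|x_v|^2+(d^Tx_v)^2-2b^Tx_v\bigr\}=x^T\bm Hx-2\bm b^Tx .
\]
Here $\bm H$ is block diagonal with blocks $H=I+dd^T$, and every row of $\bm b$ equals $b$.

If the $\tau$th mother observation falls into $A_a$, put $Z_\tau=Ke_a-\one$, where $e_a$ is the $a$th unit vector. Define
\[
\hat F\triangleq\frac{1}{n_1(n_1-1)}\sum_{\tau\ne\tau'}Z_\tau^T\bm HZ_{\tau'}-\frac2{n_1}\sum_\tau\bm b^TZ_\tau,
\qquad F_0\triangleq\frac{K(q-1+|d|^2)}{qr+1}.
\]
The statistic $\hat F$ is a function of $\mfe$. Given the bins, it is unbiased for $F(K\mf-\one)$.

\medskip\noindent
-- \textbf{Quadratic Criterion} --\\
Draw the positive conclusion at the threshold $\delta$ if
\begin{equation}\label{crit}
\hat F\le F_0+K\delta/16 .
\end{equation}

\begin{theo}\label{upper}
There is a constant $C_1$, depending only on $\eta$, with the following property. Let $n_1\ge2$ and $\delta\le4$. The criterion \eqref{crit} is reliable at $\delta$ in each of these cases.
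\begin{itemize}
\item[(a)] $r\ge C_0\log K$, $d=b=0$, and
\[
\delta\ge C_1\Bigl(\frac{\sqrt K}{n_1}+\frac K{n_2}\Bigr).
\]
\item[(b)] \eqref{small} holds, $d$ and $b$ are given by \eqref{scores}, and
\[
\delta\ge C_1\Bigl(\frac K{qn_2}+\frac{\sqrt{Kq}\,\log q}{\min(n_1,n_2)}\Bigr).
\]
\end{itemize}
\end{theo}
\begin{proof}
See Section \ref{pf_upper}.
\end{proof}

\section{Smallest Threshold for Closeness between Mother and Model Distributions}\label{main}
Theorems \ref{lower} and \ref{upper} together give the main result, which contains \eqref{summary}.

\begin{theo}\label{mainthm}
\begin{itemize}
\item[(i)] If $r\ge C_0\,q\log K$ and $n_1\ge\sqrt K$, then
\[
\dmin\asymp\frac{\sqrt K}{n_1}+\frac K{n_2}.
\]
\item[(ii)] If \eqref{small} holds, $l\ge4$ and $n_1\ge n_2\,q^{(3-l)/2}\log q$, then
\[
\dmin\asymp\frac K{qn_2}.
\]
If \eqref{small} holds, $l=3$ and $n_1\ge n_2$, the same is true up to a factor $\log q$ in the upper bound.
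\item[(iii)] Fix $l\ge2$, and let $q$ be sufficiently large. Put
\[
r_-=\Bigl\lfloor\frac q{C_0\log q}\Bigr\rfloor,\qquad r_+=\lceil C_0\,q\log K\rceil,
\]
and let $n_1\ge r_-K$. With $q$, $l$ and $n_1$ held fixed,
\[
\frac{\dmin\text{ at }r=r_+}{\dmin\text{ at }r=r_-}\ \gtrsim\ \frac1l\times
\begin{cases}
\sqrt q/\log^3q&\text{if }l=2,\\
q/\log^3q&\text{if }l=3,\\
q/\log^2q&\text{if }l\ge4.
\end{cases}
\]
\end{itemize}
\end{theo}
\begin{proof}
Note that $K/n_2\asymp1/r$. The lower bounds in (i) and (ii) are Theorem \ref{lower} with $i=l$ and $i=l-1$, respectively. The upper bounds follow from Theorem \ref{upper}, from $\dmin\le4$, and from
\[
\sqrt{Kq}\,\log q=(K/q)\,q^{(3-l)/2}\log q .
\]
For (iii), Theorem \ref{lower} gives $\dmin\gtrsim1/(lq\log q)$ at $r_+$. For large $q$, the value $r_-$ satisfies \eqref{small}. There Theorem \ref{upper}(b) gives $\dmin\lesssim q^{-2}\log q\,(1+q^{(3-l)/2}\log q)$.
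\end{proof}

We add some comments on this result.
\begin{enumerate}
\item Put $\delta=8\epsilon^2$ in (i). In this range, the requirement $n_2\gtrsim K/\epsilon^4$ of \eqref{sheena} can be reduced to $n_2\gtrsim K/\epsilon^2$. The requirement $n_1\gtrsim K/\epsilon^2$ can be reduced to $n_1\gtrsim\sqrt K/\epsilon^2$. Neither can be reduced further. So the view of \cite{Sheena} that the model sample must be the larger one is correct here, and the ratio of the two requirements is $\sqrt K$.

\item The model sample sizes that suffice for a given threshold need not form an interval. Take $l=4$ and $\delta=q^{-3/2}$, with $q$ large and $n_1\ge n_2$. Theorem \ref{mainthm} gives the following table.
\begin{center}
\begin{tabular}{c|c}
Model observations per bin&Reliable criterion\\\hline
$Cq^{1/2}\le r\le q/(C_0\log q)$&exists\\
$C_0\,q\log K\le r\le cq^{3/2}$&does not exist\\
$r\ge Cq^{3/2}$&exists
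\end{tabular}
\end{center}

\item The loss comes from cutting the bins with the whole model sample and then retaining only the histograms. The bins change with $n_2$, and the histograms of a smaller sample cannot be recovered from those of a larger one. In the middle row of the table, one can succeed by discarding most of the model sample before making the bins. Theorem \ref{lower} also does not apply to a procedure that counts a second model sample in the bins, since for that sample they are fixed regions.

\item As in \cite{Sheena}, closeness is certified for the discretized distributions only. Our constants are large, so (iii) is a statement about large $q$. We have not determined the order of $\dmin$ for $r$ between $q/(C_0\log q)$ and $C_0\,q\log K$, nor for $r<C_0\log^2K$ outside (i). For $l\le3$, the exact order is known only in the range of (i).
\end{enumerate}

\section{Appendix}
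\subsection{Proof of Lemma \ref{dir}}\label{pf_dir}
Write $NW_j=G_j/\bar G$, where the $G_j$ are independent gamma variables with shape $s$. Their mean $\bar G$ is independent of $W$.

(a) The covariance is standard. For the fourth moment we may assume $\lambda^T\one=0$, since $\one^T\xi=0$. Then $\lambda^TG=\bar G\,\lambda^T\xi$ and $E\bar G^4\ge s^4$. Finally,
\[
E(\lambda^TG)^4=3s^2|\lambda|^4+6s\|\lambda\|_4^4\le9s^2|\lambda|^4 .
\]

(b) If $G_j/s$ and $\bar G/s$ are both within $x/3$ of $1$, then $|\xi_j|\le x$. So the first inequality follows from Chernoff's bound. For the second, a beta variable with parameters $a_1,a_2$ is sub-Gaussian with variance proxy $1/(4(a_1+a_2+1))$ \cite{Marchal}. We apply this to $W_1+\cdots+W_j$.

(c) The density of $(W_1,\ldots,W_{N-1})$ is largest at the uniform vector. The remainder in Stirling's formula for $\log\Gamma$ is positive and decreasing, so this maximum satisfies
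\[
\Gamma(Ns)\,\Gamma(s)^{-N}N^{-N(s-1)}\le\bigl(s/(2\pi)\bigr)^{(N-1)/2}N^{N-1/2}.
\]
An $\ell_1$ ball of radius $x$ in $\mathbb R^{N-1}$ has volume $(2x)^{N-1}/(N-1)!$. Since $N^{N-1/2}/(N-1)!\le e^N/\sqrt{2\pi}$, the probability is at most
\[
\frac e{\sqrt{2\pi}}\Bigl(\frac{2ex\sqrt s}{\sqrt{2\pi}}\Bigr)^{N-1}\le(3x\sqrt s)^{N-1}.
\]

(d) After $t$ draws with counts $N_j$, the next draw equals $j$ with probability $(s+N_j)/(Ns+t)$. The beta-binomial variance shows that the expected $\chi^2$-divergence of this vector from the uniform vector is
\[
\frac{(N-1)t}{(Ns+t)(Ns+1)}\le\frac t{Ns^2}.
\]
By the chain rule, the Kullback-Leibler divergence between the two laws is at most $n^2/(2Ns^2)$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{flat}}\label{pf_flat}
We have $f_0=f_q=0$, and hence $d^T\one=0$. The recursion gives $g_{i+1}-g_i=\Lambda+\sum_{j=1}^i1/g_j$. Thus $g_i\ge\Lambda i$, and $\Lambda\le g_{i+1}-g_i\le2\Lambda$ for $i\le q$.

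For $1\le i\le q/4$ we have $f_i=g_i$ and $f_i''=1/g_i\le1/(\Lambda i)$, so that $w_i=0$. The symmetric statement holds for $i\ge3q/4$.

For $q/5\le i\le4q/5$, the $m$th differences of $g$ are $O(\Lambda q^{1-m})$ for $0\le m\le4$. For $m\ge2$ this follows by differencing $g''=1/g$. By Leibniz's rule, the same bounds hold for $f$. These facts give the first three bounds in \eqref{sizes}; for the third we use $\Lambda^2/q\lesssim\Lambda^{-2}$. They also show that
\begin{equation}\label{wdiff}
\text{the $m$th differences of $w$ are }O(\Lambda^2q^{-m}),\qquad m=0,1,2.
\end{equation}
In particular, $\|b\|_\infty\lesssim\Lambda^2/r\le r^{-1/2}$.

We turn to \eqref{flat_eq}. The point $S_i$ can be realized as the $ir$th smallest of $qr-1$ uniform points on $[0,q]$. So $J=J(u)$ equals $1+\lfloor R'/r\rfloor$, where $R'\sim\Bin(qr-1,u/q)$. By Theorem \ref{identity},
\begin{equation}\label{twoterms}
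r\,E\bigl[(H\xi-b)_J\bigr]=r\sum_{i=0}^qw_i\Pr(R=ir)-E\Bigl[\frac{w_{J-1}+w_J}2\Bigr].
\end{equation}
We must show that this is $O(1/q)$. If $u\notin[q/8,7q/8]$, the support of $w$ and Hoeffding's inequality show that both terms are $O(r\Lambda^2e^{-cqr})$, which suffices.

Now let $p=u/q\in[1/8,7/8]$. Every $r$th root of unity $\zeta\ne1$ satisfies $|1-p+p\zeta|\le e^{-c/r^2}$. We differentiate the binomial generating function and use $q/r\ge C_0\log q$. For $m=0,1,2$ this gives
\[
\bigl|E[R^m\zeta^R]\bigr|\le C(qr)^2e^{-cq/r}\le q^{-10}.
\]
Summing over the roots of unity, we obtain for every residue $\rho$
\begin{equation}\label{filter}
r\,E\bigl[R^m1\{R\equiv\rho\bmod r\}\bigr]=E[R^m]+O(q^{-9}),\qquad m=0,1,2.
\end{equation}
The same holds for $R'$.

Let $\tilde w$ be the affine function that agrees with $w$ at $\lfloor u\rfloor$ and $\lfloor u\rfloor+1$. By \eqref{wdiff}, its slope is $O(\Lambda^2/q)$, and
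\[
|w_i-\tilde w(i)|\lesssim\Lambda^2q^{-2}\bigl(1+(i-u)^2\bigr).
\]
The variable $R/r$ has mean $u$ and variance at most $q/r$. By \eqref{filter} with $\rho=0$, the first term of \eqref{twoterms} therefore equals $\tilde w(u)+O(\Lambda^2/(qr))$.

For the second term, \eqref{filter} shows that the fractional part of $R'/r$ has mean $1/2+O(1/r)$. Hence
\[
E[J-1/2]=u+O(1/r),\qquad E(J-u)^2\lesssim q/r .
\]
Since $(\tilde w(J-1)+\tilde w(J))/2=\tilde w(J-1/2)$, the second term also equals $\tilde w(u)+O(\Lambda^2/(qr))$. As $\Lambda^2\le r$, the difference is $O(1/q)$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pf_upper}
Let $B=K/q$ be the number of rows, and put
\[
x=K\mf-\one,\quad y=K\ms-\one,\quad z=x-y,\quad V=z^T\bm Hz,\quad h=\bm Hy-\bm b .
\]
Then $V\ge|z|^2$ and
\begin{equation}\label{expand}
F(x)=F(y)+2h^Tz+V .
\end{equation}
Define
\[
\text{(a)}\quad\kappa=1,\quad t_0=K/r;\qquad\qquad\text{(b)}\quad\kappa=\sqrt q\,\Lambda^2,\quad t_0=(B+\kappa\sqrt K)/r .
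\]
In both cases each row of the matrix $H$ has norm $O(\kappa)$, and
\[
\|\bm Hz\|_4^2\le(1+\|d\|_4)^2V\lesssim\kappa V .
\]
Let $t=C(t_0+\kappa K^{3/2}/n_1)$ with $C$ sufficiently large. We shall show that, for all $P$ and $Q$, with probability at least $1-\eta/2$ the bins satisfy
\begin{equation}\label{four}
\|y\|_\infty\le\frac12,\qquad|F(y)-F_0|\le t,\qquad\|h\|_4^2\le\kappa t,\qquad h^Tz\ge-\frac V4-t .
\end{equation}

\medskip\noindent
-- First Step: \eqref{four} Implies the Theorem --\\
By the choice of $C_1$, the ratio $K\delta/t$ exceeds any prescribed constant. In particular we may assume $t\le K\delta/96\le K$. Condition on bins that satisfy \eqref{four}.

The covariance matrix $\Sigma$ of $Z_\tau$ satisfies $\Sigma\preceq K\,\mathrm{diag}(\one+x)$. Hoeffding's decomposition and the Cauchy-Schwarz inequality give
\begin{align*}
\mathrm{Var}(\hat F)&=\frac4{n_1}(h+\bm Hz)^T\Sigma(h+\bm Hz)+\frac{2\,\mathrm{tr}(\bm H\Sigma\bm H\Sigma)}{n_1(n_1-1)}\\
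&\lesssim\frac K{n_1}\,|\one+x|\,\|h+\bm Hz\|_4^2+\frac{K^2\kappa^2}{n_1^2}\,|\one+x|^2 .
\end{align*}
Since $|\one+x|\le\frac32\sqrt K+\sqrt V$ and $t\le K$, it follows that
\begin{equation}\label{var}
\mathrm{Var}(\hat F)\lesssim t\bigl(1+\sqrt{V/K}\bigr)(t+V)+t^2(1+V/K)\lesssim\sqrt t\,(t+V)^{3/2}.
\end{equation}

If $P=Q$, then $V=0$ and $E\hat F\le F_0+t$. By Chebyshev's inequality, \eqref{crit} fails with probability $O(t^2/(K\delta)^2)$, which is at most $\eta/2$.

Suppose next that $D[\mf:\ms]>\delta$. From $\|y\|_\infty\le1/2$ we get
\[
D[\mf:\ms]\le\frac2K\sum_a\frac{z_a^2}{1+y_a}\le\frac{4V}K .
\]
So $V>K\delta/4\ge24t$. By \eqref{expand} and \eqref{four},
\[
E\hat F-F_0-K\delta/16\ge V/2-3t-V/4\ge V/8 .
\]
By \eqref{var}, \eqref{crit} holds with probability $O(\sqrt{t/V})$, which is at most $\eta/2$. Adding the probability that \eqref{four} fails, we obtain (R1) and (R2).

\medskip\noindent
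-- Second Step: Case (a) --\\
Here $h=y$, $F(y)=|y|^2$ and $0\le F_0\le K/r$. Since $\ms\sim\Dir_K(r)$, Lemma \ref{dir} and Markov's inequality give $\|y\|_\infty\le1/2$ and $|y|^2\le t$ with probability at least $1-\eta/2$. Together with $\|y\|_4\le|y|$ and $y^Tz\ge-V/4-|y|^2$, this proves \eqref{four}.

\medskip\noindent
-- Third Step: The First Three Inequalities in Case (b) --\\
From now on, six exceptional events occur. By the choice of the constants, each has probability at most $\eta/12$.

For $v\in[q]^{l-1}$, put
\[
M_v=BQ(A_v),\qquad\xi_v=\bigl(qQ(A_{vj})/Q(A_v)-1\bigr)_{j\in[q]}.
\]
Since $H\one=\one$, we have
\begin{equation}\label{hv}
y_v=M_v\xi_v+(M_v-1)\one,\qquad h_v=M_v(H\xi_v-b)+h'_v,
\end{equation}
where $h'_v\triangleq(M_v-1)(\one+b)$. The vector $(M_v/B)_v$ has the law $\Dir_B(qr)$. By Lemma \ref{dir} and Markov's inequality, outside two exceptional events,
\begin{equation}\label{parents}
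\max_v|M_v-1|\le\frac18,\qquad|h'|^2\lesssim q\sum_v(M_v-1)^2\lesssim\frac Br .
\end{equation}
For the rest of the proof we condition on $\mathcal F_{l-1}$ and assume \eqref{parents}. By \eqref{tukey}, the $\xi_v$ are independent copies of the vector $\xi$ of Section \ref{one}.

Put $\sigma=C\sqrt{(\log K)/r}$. Let $\mathcal G$ be the set of those $\xi$ that satisfy
\[
\|\xi\|_\infty\le\sigma,\qquad\max_i|S_i-i|\le\sigma\sqrt q .
\]
By Lemma \ref{dir}(b), we can choose $C$, and then $C_0$, so that $\Pr(\xi\notin\mathcal G)\le K^{-5}$ and $q^{-1/2}\le\sigma\le1/8$. Outside an exceptional event, every $\xi_v$ lies in $\mathcal G$. Then $\|y\|_\infty\le1/2$.

Since $\one^T\xi_v=0$ and $\sum_v(M_v-1)=0$,
\[
F(y)=\sum_v\bigl\{M_v^2\,\xi_v^TH\xi_v-2M_v\,b^T\xi_v\bigr\}+q\sum_v(M_v-1)^2 .
\]
Lemma \ref{dir}(a) gives $E[\xi^TH\xi]=F_0/B\lesssim q$. So the conditional mean of $F(y)$ is
\[
F_0+(F_0/B+q)\sum_v(M_v-1)^2=F_0+O(B/r).
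\]
By Lemma \ref{dir}(a) and \eqref{sizes}, each term in braces has $L^2$ norm $O(q\Lambda^2/r)$. So the conditional standard deviation of $F(y)$ is $O(\sqrt B\,q\Lambda^2/r)=O(\kappa\sqrt K/r)$. Chebyshev's inequality gives the second inequality of \eqref{four}.

By Lemma \ref{dir}(a) again, $E(H\xi-b)_j^4\lesssim\kappa^4/r^2$. Markov's inequality, \eqref{hv} and \eqref{parents} give
\[
\|h\|_4^2\lesssim\kappa^2\sqrt K/r+B/r\le\kappa t_0
\]
outside an exceptional event. This is the third inequality.

\medskip\noindent
-- Fourth Step: The Mean of the Cross Term --\\
Put
\[
X_v=M_v(H\xi_v-b)^Tz_v,\qquad V_v=z_v^THz_v .
\]
We have $h'^Tz\ge-V/8-2|h'|^2$. By \eqref{parents}, it remains to prove that, outside the exceptional events,
\begin{equation}\label{goal}
\sum_vX_v\ge-V/8-O(t_0).
\end{equation}

Let $\Phi_v$ be $q$ times the distribution function of the $l$th coordinate under $Q(\,\cdot\,|\,A_v)$. Restrict the measures $K(P-Q)$ and $K(P+Q)$ to $A_v$, and map them to $[0,q]$ by applying $\Phi_v$ to the $l$th coordinate. Call the images $\Delta_v$ and $\nu_v$. They are determined by $\mathcal F_{l-1}$, and
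\[
|\Delta_v|\le\nu_v,\qquad\nu_v(du)=\Delta_v(du)+2M_v\,du,\qquad\sum_v\nu_v([0,q])=2K .
\]
The function $\Phi_v$ sends the cut points of $A_v$ to the points $S_i$ that belong to $\xi_v$. Almost surely, none of $S_1,\ldots,S_{q-1}$ is among the countably many values that $\Phi_v$ takes on a whole interval. Therefore, with $J$ computed from $\xi_v$,
\[
z_{vj}=\Delta_v(\{u:J(u)=j\}),\qquad X_v=M_v\int(H\xi_v-b)_{J(u)}\,\Delta_v(du).
\]
We use these formulas to regard $z_v$, $X_v$ and $V_v$ as functions of $\xi_v$. In particular, the pairs $(X_v,V_v)$ are conditionally independent.

The integrand is always $O(q\Lambda^2)$. Hence \eqref{flat_eq} gives
\begin{equation}\label{mean}
\sum_v\bigl|E[X_v1\{\xi_v\in\mathcal G\}]\bigr|\lesssim K\Bigl(\frac1{qr}+\frac{q\Lambda^2}{K^5}\Bigr)\lesssim\frac Br .
\end{equation}

\medskip\noindent
-- Fifth Step: The Fluctuation of the Cross Term --\\
Summation by parts gives $d^T\xi=-\sum_if_i''(S_i-i)$. By \eqref{sizes}, on $\mathcal G$ we have $\xi^TH\xi+|b|^2\lesssim q\sigma^2\Lambda^2$. The Cauchy-Schwarz inequality then gives
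\begin{equation}\label{L}
X_v^2\le LV_v\quad\text{on }\mathcal G,\qquad L\triangleq Cq\sigma^2\Lambda^2\lesssim q .
\end{equation}

Call a row $v$ \emph{far} if $V_v\ge64L$ for almost every $\xi_v\in\mathcal G$, and \emph{near} otherwise. This classification depends only on $\mathcal F_{l-1}$. By \eqref{L}, a far row satisfies $X_v\ge-V_v/8$ almost surely on $\mathcal G$.

We claim that every near row satisfies
\begin{equation}\label{Vbar}
V_v\le\bar V\triangleq Cq^2\sigma^2/\Lambda^2\quad\text{on all of }\mathcal G .
\end{equation}
Choose $\xi^0\in\mathcal G$ at which $V_v<64L$, and mark the corresponding objects with the superscript $0$. Let $\nu^0_j$ be the $\nu_v$-mass of the $j$th interval of $\xi^0$. Then $\nu^0_j=z^0_{vj}+2M_v(1+\xi^0_j)$, so $|\nu^0|^2\lesssim q$.

Now take any $\xi\in\mathcal G$. All intervals of $\xi$ and of $\xi^0$ have lengths in $[7/8,9/8]$. So each interval of one family meets at most three of the other, and $|z_v|^2\le9|\nu^0|^2\lesssim q$. Moreover, $|J(u)-J^0(u)|\le3\sigma\sqrt q$ for all $u$, and $d^Tz_v=\int d_{J(u)}\,\Delta_v(du)$. The Cauchy-Schwarz and Young inequalities, with \eqref{sizes}, give
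\[
|d^Tz_v-d^Tz_v^0|\le\sum_j\nu_j^0\sum_{i:\,|i-j|\le3\sigma\sqrt q}|f_i''|\lesssim|\nu^0|\,\sigma\sqrt q\,|f''|\lesssim\frac{q\sigma}\Lambda .
\]
Finally, $(d^Tz_v^0)^2<64L\lesssim q$ and $q\le q^2/r\lesssim q^2\sigma^2/\Lambda^2$. This proves \eqref{Vbar}, and we may take $\bar V\ge L$.

Put $\beta=\frac18\sqrt{L/\bar V}\le\frac18$. For the near rows, define
\[
Y_v=(X_v+\beta V_v)1\{\xi_v\in\mathcal G\},\qquad\mu=\sum_{v\text{ near}}E[V_v1\{\xi_v\in\mathcal G\}].
\]
By \eqref{L} and \eqref{Vbar}, $Y_v^2\le3LV_v1\{\xi_v\in\mathcal G\}$. So the sum of the $Y_v$ has variance at most $3L\mu$. By \eqref{mean}, its mean is at least $\beta\mu-CB/r$. For every $\lambda>0$, Chebyshev's inequality yields
\[
\Pr\Bigl(\sum_{v\text{ near}}Y_v<-\frac{CB}r-\lambda\Bigr)\le\frac{3L\mu}{(\beta\mu+\lambda)^2}\le\frac{3L}{4\beta\lambda}=\frac{6\sqrt{L\bar V}}\lambda .
\]
Since $lq\lesssim q^{l/2}$ for $l\ge2$,
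\[
\sqrt{L\bar V}\lesssim q^{3/2}\sigma^2\lesssim lq^{3/2}\Lambda^2/r\lesssim\kappa\sqrt K/r\le t_0 .
\]
We take $\lambda$ to be a large multiple of $t_0$, and recall that all $\xi_v$ lie in $\mathcal G$ outside an exceptional event. Adding the near and the far rows, we obtain \eqref{goal}. \qed

\end{document}
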